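\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\erf}{\operatorname{erf}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Neural Networks with an Uncentered Xavier Initialization:\\ A Gaussian Limit for All Times and Convergence to a Global Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sirignano and Spiliopoulos showed that a single-layer network with $N$ hidden units and the $1/\sqrt N$ normalization, trained by stochastic gradient descent, converges on bounded time intervals to a linear ODE with a Gaussian initial value. Their theorem and its later refinements need each unit to have mean-zero output at initialization. We remove this requirement. The output then starts at order $\sqrt N$, and the units travel a distance of order one along a nonlinear flow. We identify the Gaussian limit around this flow and show that it holds uniformly over all times if the tangent kernel does not degenerate. We then prove that the kernel cannot degenerate for the error function with normalized inputs, for sinusoidal activations, or for the usual sigmoids with linearly independent inputs. The initial law may be any nondegenerate Gaussian or any uniform law on a box, and no convergence of the flow is assumed. In these cases a sufficiently wide network of fixed width converges to a global minimum with high probability. The training error falls from a diverging value to any given level after $N\log N/(2\lambda_*)+O(N)$ steps, where $\lambda_*$ is an eigenvalue of the final kernel.
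\end{abstract}

\section{Introduction}

Our object of study is the network
\[
g^N(x)=\frac1{\sqrt N}\sum_{i=1}^N c^i\sigma(w^i\cdot x),\qquad \theta^i=(c^i,w^i)\in\R\times\R^d .
\]
Following \cite{SS}, we refer to the factor $1/\sqrt N$ as the Xavier initialization \cite{Xavier}. Given a training set $(x_j,y_j)_{j=1}^M$, the loss is
\[
\mathcal L^N=\frac1{2M}\sum_{j=1}^M\big(y_j-g^N(x_j)\big)^2 .
\]
It is minimized by stochastic gradient descent (SGD) with learning rate $\alpha/N$, where $\alpha>0$:
\begin{equation}\label{SGD}
\begin{aligned}
c^i_{k+1}&=c^i_k+\alpha N^{-3/2}\big(y_{j_k}-g^N_k(x_{j_k})\big)\,\sigma(w^i_k\cdot x_{j_k}),\\
w^i_{k+1}&=w^i_k+\alpha N^{-3/2}\big(y_{j_k}-g^N_k(x_{j_k})\big)\,c^i_k\,\sigma'(w^i_k\cdot x_{j_k})\,x_{j_k}.
\end{aligned}
\end{equation}
Here $g^N_k$ is the network after $k$ steps. The following hypotheses are in force throughout.

\begin{assumption}\label{A1}\leavevmode
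\begin{itemize}
\item $\sigma\in C^2(\R)$, and $\sigma,\sigma',\sigma''$ are bounded.
\item The $\theta^i_0$ are i.i.d.\ with a law $\mu_0$ such that $\la e^{p|c|},\mu_0\ra<\infty$ for all $p>0$.
\item The indices $j_k$ are i.i.d., uniform on $\{1,\dots,M\}$, and independent of the initialization.
\end{itemize}
\end{assumption}

The main theorem of Sirignano and Spiliopoulos \cite{SS} concerns the first $TN$ steps of \eqref{SGD}. It states that the empirical law of the units stays at $\mu_0$ and that the training outputs converge in distribution to the solution of $\dot h=A(y-h)$, with $h_0$ Gaussian and $A$ constant. If $A$ is positive definite, this solution tends to the labels. The theorem rests on the \emph{centering condition}
\begin{equation}\label{centered}
\la c\,\sigma(w\cdot x_j),\mu_0\ra=0,\qquad j=1,\dots,M,
\end{equation}
which holds when $c$ has mean zero and is independent of $w$. An arbitrarily small perturbation of $\mu_0$ can destroy \eqref{centered}, and the initial output is then of order $\sqrt N$. We determine the scaling limit, and prove convergence to a global minimum, without \eqref{centered}.

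\subsection{Main Results}

To follow predictions as well, fix test inputs $x_{M+1},\dots,x_L$, where $L\ge M$. Let $\Pi$ be the projection of $\R^L$ onto the first $M$ coordinates, and identify its range with $\R^M$. Put $y=(y_1,\dots,y_M,0,\dots,0)$, $\beta=\alpha/M$, and
\[
\phi(\theta)=\big(c\,\sigma(w\cdot x_j)\big)_{j\le L},\qquad
V(\theta)=\big(\nabla\phi_1(\theta),\dots,\nabla\phi_L(\theta)\big)\in\R^{(1+d)\times L}.
\]
We write $g^N_k=(g^N_k(x_j))_{j\le L}$ and rescale time:
\[
h^N_t=g^N_{\lfloor Nt\rfloor},\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{\theta^i_{\lfloor Nt\rfloor}} .
\]

The leading order is described by maps $\Theta_t:\R^{1+d}\to\R^{1+d}$ that solve
\begin{equation}\label{flow}
\dot\Theta_t=V(\Theta_t)u_t,\quad \Theta_0=\mathrm{id},\qquad
u_t=-\beta\,\Pi m_t,\qquad m_t=\int\phi(\Theta_t)\,d\mu_0 .
\end{equation}
This is the mean-field gradient flow with all labels equal to zero. Let $\mu_t$ be the image of $\mu_0$ under $\Theta_t$, let $J_t$ be the Jacobian matrix of $\Theta_t$, and put $V_t=V(\Theta_t)$. Define
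\[
\mathcal K_{t,s}=\int V_t^\top J_tJ_s^{-1}V_s\,d\mu_0,\qquad K_t=\mathcal K_{t,t},\qquad A_t=\beta\,\Pi K_t\Pi\in\R^{M\times M}.
\]
Thus $A_t$ is the tangent kernel of $\mu_t$ on the training set, and $A_0$ is the matrix $A$ of \cite{SS}.

The next order is driven by two independent, continuous, mean-zero Gaussian processes $G$ and $B$ in $\R^L$. The process $G$ has the covariance that $t\mapsto\phi(\Theta_t)$ has under $\mu_0$. The process $B$ has independent increments and
\[
\operatorname{Cov}(B_t)=\int_0^t\big(M\operatorname{diag}(u_s)^2-u_su_s^\top\big)\,ds .
\]
The limit equation is
\begin{equation}\label{limit}
Z_t=G_t+\beta\int_0^t\mathcal K_{t,s}\,(y-\Pi Z_s)\,ds+\int_0^t\mathcal K_{t,s}\,dB_s .
\end{equation}

We say that $X^N\Rightarrow X$ \emph{uniformly on $I$} if, for each $N$, the two processes can be placed on one probability space in such a way that $\sup_{t\in I}|X^N_t-X_t|\to0$ in probability. For compact $I$ and continuous $X$, this is convergence in distribution in the Skorokhod space, by Skorokhod's representation theorem. The bounded Lipschitz distance between measures is denoted by $d_{BL}$.

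\begin{theorem}\label{T1}
Equations \eqref{flow} and \eqref{limit} have unique solutions, and $Z$ is a continuous Gaussian process. For every interval $I=[0,T]$, as $N\to\infty$,
\begin{equation}\label{conv}
\sup_{t\in I}d_{BL}(\mu^N_t,\mu_t)\overset{p}{\to}0,\qquad h^N-\sqrt N\,m\ \Rightarrow\ Z\quad\text{uniformly on }I .
\end{equation}
The same is true for $I=[0,\infty)$ if
\begin{equation}\label{PD}
\liminf_{t\to\infty}\lambda_{\min}(A_t)>0 .
\end{equation}
\end{theorem}
\begin{proof}
The proof occupies Sections \ref{S2}--\ref{S5}.
\end{proof}

Take $L=M$ and assume \eqref{centered}. Then $m=0$, $\mu_t=\mu_0$, $B=0$, $G_t=G_0$ and $\beta\mathcal K_{t,s}=A$, so Theorem \ref{T1} contains the main theorem of \cite{SS}. In that case \eqref{PD} says that $A$ is positive definite.

In the next theorem the number of steps tends to infinity before the width does.

\begin{theorem}\label{T2}
Assume \eqref{PD}. Then $m_t$, $A_t$ and, almost surely, $Z_t$ have limits as $t\to\infty$, with $\Pi m_\infty=0$ and $\Pi Z_\infty=y$.
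\begin{enumerate}
\item[(i)] With probability tending to one as $N\to\infty$, the parameters converge as $k\to\infty$ to a point with zero loss, and the loss decays geometrically in $k$. The trained network satisfies $g^N_\infty-\sqrt N\,m_\infty\overset{d}{\to}Z_\infty$.
\item[(ii)] If \eqref{centered} fails, there are an eigenvalue $\lambda_*>0$ of $A_\infty$ and a corresponding eigenvector $v_*\ne0$ with the following property. Let $t_N=\log N/(2\lambda_*)$. For all $s_0\in\R$ and $\varepsilon>0$,
\begin{gather*}
\sup_{s\ge s_0}\big|\Pi h^N_{t_N+s}-y-e^{-\lambda_*s}v_*\big|\overset{p}{\to}0,\\
\inf\{t:|\Pi h^N_t-y|\le\varepsilon\}-t_N\overset{p}{\to}\frac1{\lambda_*}\log\frac{|v_*|}{\varepsilon}.
\end{gather*}
\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in Section \ref{S5}.
\end{proof}

Without centering, \eqref{PD} is a statement about the long-time behavior of a nonlinear flow, and it does not follow from positive definiteness of $A_0$. Proving it is the main difficulty, and the following theorem is the central result of the paper.

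\begin{theorem}\label{T3}
Suppose that the training inputs are nonzero and that $x_j\neq\pm x_l$ for $j\ne l$. Then $\inf_{t\ge0}\lambda_{\min}(A_t)>0$, so that all conclusions of Theorems \ref{T1} and \ref{T2} hold, in each of the following cases. Here $b_0\in\R$ and $b_1,\kappa\neq0$.
\begin{enumerate}
\item[(a)] $\sigma(z)=b_0+b_1\erf(\kappa z)$, the training inputs have a common norm, and $\mu_0$ is not singular with respect to Lebesgue measure.
\item[(b)] $\sigma'>0$ and $|\sigma''(z)|\le C(1+|z|)\sigma'(z)$ for some $C$, the training inputs are linearly independent, and $\mu_0$ is not singular with respect to Lebesgue measure.
\item[(c)] $\sigma(z)=b_1\sin(\kappa z+b_0)$, and $\mu_0$ has a bounded density and a finite second moment.
\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in Section \ref{S6}.
\end{proof}

Some comments on the scope of Theorem \ref{T3} are in order.
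\begin{itemize}
\item The initial mean $m_0$ need not be small, and $\mu_0$ need not have full support. Every nondegenerate Gaussian law and every uniform law on a box is allowed.
\item In (a) and (c), the number of samples is not limited by the dimension. Any set of distinct inputs meets the requirements of (a) after the coordinate $(\varrho^2-|x_j|^2)^{1/2}$ is appended, with $\varrho>\max_j|x_j|$. This is a standard preprocessing step.
\item Case (b) covers the logistic function, $\tanh$ and $\arctan$. The factor $1+|z|$ cannot be replaced by a higher power (Example \ref{Ex2}).
\item Some restriction is necessary. For $\sigma=1-\cos$, SGD can fail to fit a single sample although $A_0>0$ (Example \ref{Ex1}).
\end{itemize}

For sigmoids on general data we have the following complement.

\begin{proposition}\label{P4}
Suppose that $\sigma$ has distinct limits at $\pm\infty$ and that the training inputs are nonzero and pairwise non-parallel. For every $b>0$, the laws $\mu_0$ on $[-b,b]\times\R^d$ that satisfy \eqref{PD} form an open and dense set in the weak topology.
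\end{proposition}
\begin{proof}
This is proved in Section \ref{S7}.
\end{proof}

\begin{remark}
We do not know whether \eqref{PD} holds for every uncentered Gaussian law when $\sigma$ is $\tanh$ or the logistic function and the inputs are linearly dependent.
\end{remark}

\subsection{Literature Review}

The kernel limit for the $1/\sqrt N$ normalization was found in \cite{NTK} for gradient flow and in \cite{SS} for SGD. It has been made uniform in time for gradient descent \cite{Lee,COB}, supplied with rates of Gaussian approximation \cite{MAT}, and expanded to higher order for normalizations between $1/\sqrt N$ and $1/N$ \cite{YS}. These limit theorems, like the convergence theorem of \cite{Du}, use a centered initialization, under which each unit barely moves. The closest result without centering is in \cite{COB}. It gives exponential convergence of gradient flow when the unscaled initial output, which corresponds to our $m_0$, is below a threshold set by the initial kernel. Theorem \ref{T3} has no such threshold.

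The flow \eqref{flow} belongs to the mean-field theory of \cite{MMN,CB,RVE,SSlln}. On bounded intervals, Theorem \ref{T1} is a variant of the central limit theorems in \cite{SSclt,DGMN,CRBV}, with labels of size $N^{-1/2}$ and only two derivatives of $\sigma$. We claim little novelty for that part. We use the classical coupling with independent particles \cite{Sznitman}, and the description of fluctuations through linearized characteristics and a Volterra equation follows \cite{CRBV}. For long times, \cite{CRBV} lets the width tend to infinity first, and \cite{GB} bounds the finite-width error uniformly in time. For unregularized training, both assume that the mean-field loss decays fast enough.

The global convergence theorems of \cite{CB} for the noiseless flow, and their recent extensions in \cite{PPP}, assume that the flow converges and that the initial support is sufficiently rich. An unconditional linear rate is proved in \cite{CVB} for linearly independent inputs and frozen output weights. These works allow general mean-field labels. We treat zero labels, which is the case that the Xavier scaling produces. For that case Theorem \ref{T3} gives unconditional exponential convergence with both layers trained, from arbitrarily small supports, and in (a) and (c) for any number of samples.

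Our proof shows that the units move by only $o(\sqrt{\log t})$ up to time $t$. This is too little for the flow to compress them onto a set where the kernel is singular. A change of measure is also used in \cite{Tsipory} to keep the tangent kernel nondegenerate, there for Langevin dynamics with weight decay and by means of the Gibbs law. Our flow has neither noise nor regularization, and the comparison comes from its Jacobian determinant.

\subsection{Organization of Paper}

Section \ref{S2} compares SGD with the flow \eqref{flow}. Section \ref{S3} gives bounds that are uniform in width and time. Section \ref{S4} derives \eqref{limit}, and Section \ref{S5} completes the proofs of Theorems \ref{T1} and \ref{T2}. Section \ref{S6} proves Theorem \ref{T3} and can be read directly after Lemma \ref{Lflow}. Section \ref{S7} contains Proposition \ref{P4} and the counterexamples.

\section{Evolution of the Pre-limit Process}\label{S2}

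Constants $C$ may depend on $\sigma$, $\alpha$, $\mu_0$, the data and the horizon $T$, but not on $N$, the unit or the current time. The symbol $\Lambda$ stands for a function $Ce^{C|c|}$ of the \emph{initial} output weight of the unit under discussion. Every such $\Lambda$ has all moments. Both $C$ and $\Lambda$ may change between occurrences. By Assumption \ref{A1},
\begin{equation}\label{basic}
|\phi(\theta)|+|V(\theta)|+\max_j|\nabla^2\phi_j(\theta)|\le C(1+|c|),
\end{equation}
and the $c$-component of $V(\theta)u$ is at most $C|u|$ in absolute value. We write $H(\theta,u)=\sum_ju_j\nabla^2\phi_j(\theta)$ for the Jacobian matrix of $\theta\mapsto V(\theta)u$.

\begin{lemma}\label{Lflow}
Equation \eqref{flow} has a unique solution with $u$ continuous. Each $\Theta_t=(c_t,w_t)$ is a $C^1$ diffeomorphism, and $|c_t|\le|c_0|+CS_t$, where $S_t=\int_0^t|u_s|\,ds$. Moreover
\begin{equation}\label{odes}
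\dot J_t=H(\Theta_t,u_t)J_t,\qquad \dot m_t=K_tu_t,\qquad \dot u_t=-A_tu_t .
\end{equation}
\end{lemma}
\begin{proof}
For a continuous $u$, let $\Theta^u$ be the flow of $\dot\theta=V(\theta)u_t$. Since $|\dot c|\le C|u|$ and $|\dot w|\le C|c||u|$, solutions do not explode in either time direction. So $\Theta^u_t$ is a $C^1$ diffeomorphism, and the bound on $c_t$ holds. If $\int_0^t|u|$ and $\int_0^t|\tilde u|$ are at most $S$, Gronwall's lemma gives
\begin{equation}\label{stab}
|\Theta^u_t-\Theta^{\tilde u}_t|\le\Lambda\int_0^t|u_s-\tilde u_s|\,ds,
\end{equation}
with constants depending on $S$.

The map $(\mathcal Tu)_t=-\beta\Pi\int\phi(\Theta^u_t)\,d\mu_0$ satisfies $|(\mathcal Tu)_t|\le C_0(1+\int_0^t|u|)$. Hence it preserves the set $\{|u_t|\le C_0e^{C_0t}\}$, and this set contains every fixed point. On it, \eqref{stab} gives $|(\mathcal Tu-\mathcal T\tilde u)_t|\le C\int_0^t|u-\tilde u|$ on bounded intervals, so Picard iteration yields a unique fixed point. Differentiation gives \eqref{odes}, with \eqref{basic} justifying differentiation under the integral.
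\end{proof}

In Sections \ref{S2} and \ref{S3} we fix $T\in(0,\infty]$ and consider finite times $t\le T$ and steps $k\le NT$. If $T<\infty$, put $\lambda=1$. If $T=\infty$, assume \eqref{PD} and choose $\lambda>0$ and $t_0$ with $A_t\succeq\lambda I$ for $t\ge t_0$. In both cases $|u_t|\le Ce^{-\lambda t}$. By \eqref{basic} and \eqref{odes},
\begin{equation}\label{decay}
\begin{gathered}
|u_t|+|\dot u_t|+|\dot m_t|+|\ddot m_t|+|\dot K_t|\le Ce^{-\lambda t},\\
|V_t|+|J_t|+|J_t^{-1}|\le\Lambda,\qquad |\dot\Theta_t|+|\ddot\Theta_t|+|\dot V_t|\le\Lambda e^{-\lambda t}.
\end{gathered}
\end{equation}

Let $P_k$ be the projection of $\R^L$ onto coordinate $j_k$. Let $\mathcal F_k$ be generated by the initialization and $j_0,\dots,j_{k-1}$, and write $\Delta X_k=X_{k+1}-X_k$. Define
\begin{gather*}
Z^N_k=g^N_k-\sqrt N\,m_{k/N},\qquad z_k=\Pi Z^N_k-y,\\
B^N_k=\frac1{\sqrt N}\sum_{l<k}(MP_l-I)u_{l/N},\qquad U_k=B^N_k-\frac\alpha N\sum_{l<k}P_lz_l .
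\end{gather*}
Since $\E P_l=\Pi/M$, the increments of $B^N$ are independent with mean zero. They are also independent of the initialization. The updates \eqref{SGD} become
\begin{equation}\label{control}
\theta^i_{k+1}=\theta^i_k+V(\theta^i_k)a_k,\qquad a_k=\frac{\alpha}{N^{3/2}}P_k(y-g^N_k)=\frac{u_{k/N}}N+\frac{\Delta U_k}{\sqrt N},
\end{equation}
and
\begin{equation}\label{abound}
|a_k|\le\frac CN\big(e^{-\lambda k/N}+N^{-1/2}|z_k|\big).
\end{equation}

We compare unit $i$ with the independent particle $\Theta^i_t=\Theta_t(\theta^i_0)$. Put $V^i_t=V(\Theta^i_t)$ and
\begin{gather*}
\xi^i_k=\sqrt N\,(\theta^i_k-\Theta^i_{k/N}),\\
G^N_t=\frac1{\sqrt N}\sum_i\big(\phi(\Theta^i_t)-m_t\big),\qquad
\widetilde G^N_t=\frac1{\sqrt N}\sum_i\big((V^i_t)^\top V^i_t-K_t\big).
\end{gather*}
All errors will be measured by the adapted nondecreasing process
\[
R_k=\Gamma_k+\frac\alpha N\sum_{l<k}|z_l|,\qquad
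\Gamma_k=1+\sup_{t\le T}|G^N_t|+\sup_{t\le T}|\widetilde G^N_t|+\max_{l\le k}|B^N_l| .
\]

\begin{lemma}\label{Lcouple}
There are constants $C,p>0$ such that, whenever $R_k\le\sqrt N$,
\[
\sum_{l<k}|a_l|\le C,\qquad |c^i_k|\le|c^i_0|+C,\qquad |\xi^i_k|\le Ce^{p|c^i_0|}R_k\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{abound} and implies the second. We drop the index $i$. By \eqref{decay},
\[
\Theta_{(l+1)/N}=\Theta_{l/N}+N^{-1}V_{l/N}u_{l/N}+\epsilon_l,\qquad|\epsilon_l|\le\Lambda N^{-2}e^{-\lambda l/N}.
\]
Subtracting this from \eqref{control} gives
\begin{equation}\label{xirec}
\Delta\xi_l=\sqrt N\big(V(\theta_l)-V_{l/N}\big)a_l+V_{l/N}\Delta U_l-\sqrt N\epsilon_l .
\end{equation}
The function $t\mapsto V_t$ has supremum and total variation at most $\Lambda$, and $|U_l|\le R_k$ for $l\le k$. Summation by parts therefore bounds the partial sums of $V_{l/N}\Delta U_l$ by $\Lambda R_k$. Both $\theta_l$ and $\Theta_{l/N}$ lie in the strip $|c|\le|c_0|+C$, on which $V$ has Lipschitz constant $C(1+|c_0|)$. Thus, for $n\le k$,
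\[
|\xi_n|\le\Lambda R_k+C(1+|c_0|)\sum_{l<n}|a_l||\xi_l| .
\]
The discrete Gronwall lemma finishes the proof.
\end{proof}

With this $p$, let
\[
\Omega_N=\Big\{\frac1N\sum_ie^{(p+1)|c^i_0|}\le2\la e^{(p+1)|c|},\mu_0\ra\Big\},
\]
so that $\PP(\Omega_N)\to1$. Define a stopping time by $\tau=0$ off $\Omega_N$ and $\tau=\min\{k\le NT:R_k>N^{1/4}\}$ on $\Omega_N$, with $\min\emptyset=\infty$. Let $K^N_k=N^{-1}\sum_iV(\theta^i_k)^\top V(\theta^i_k)$. Lemma \ref{Lcouple} and \eqref{basic} give, for $k<\tau$,
\begin{equation}\label{byR}
|Z^N_k|+|z_k|+\sqrt N\,|K^N_k-K_{k/N}|\le CR_k .
\end{equation}

\begin{lemma}\label{Lincr}
If $k<\tau$ and $k+1\le NT$, then
\[
\Delta Z^N_k=K_{k/N}\Delta U_k+\rho_k,\qquad|\rho_k|\le\frac CN\big(R_ke^{-\lambda k/N}+N^{-1/4}|z_k|\big).
\]
\end{lemma}
\begin{proof}
By \eqref{abound} and \eqref{byR}, $|a_k|\le C/N$. Taylor's formula, \eqref{decay} and the definition of $\Omega_N$ give
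\begin{align*}
\Delta g^N_k&=\sqrt N\,K^N_ka_k+O(\sqrt N|a_k|^2),\\
\sqrt N\,(m_{(k+1)/N}-m_{k/N})&=N^{-1/2}K_{k/N}u_{k/N}+O(N^{-3/2}e^{-\lambda k/N}).
\end{align*}
Subtracting, and using \eqref{control} and \eqref{byR}, we find $|\rho_k|\le CR_k|a_k|+CN^{-3/2}e^{-\lambda k/N}$. Now apply \eqref{abound} and $R_k\le N^{1/4}$.
\end{proof}

\section{Relative Compactness}\label{S3}

We bound the fluctuations on the whole horizon, show that they settle down at large times, and treat the two driving processes. The norm of $L^2(\PP)$ is written $\|\cdot\|_2$, and $N$ is large.

\subsection{Compact Containment}

\begin{lemma}\label{Lcontain}
Let $R^*=\sup_{k\le NT}R_{k\wedge\tau}$. Then $\|R^*\|_2\le C$ and $\PP(\tau=\infty)\to1$. If $T=\infty$, then also
\[
\|z_k\one_{k<\tau}\|_2\le Ce^{-\lambda k/(2N)} .
\]
\end{lemma}
\begin{proof}
The derivative $\dot G^N_t$ is a normalized sum of centered i.i.d.\ terms, so $\|\dot G^N_t\|_2\le Ce^{-\lambda t}$ by \eqref{decay}. Hence
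\[
\Big\|\sup_{t\le T}|G^N_t|\Big\|_2\le\|G^N_0\|_2+\int_0^T\|\dot G^N_t\|_2\,dt\le C .
\]
The same argument applies to $\widetilde G^N$, and Doob's inequality applies to $B^N$. So $\|\sup_k\Gamma_k\|_2\le C$.

Put $r_k=\|R_{k\wedge\tau}\|_2$ and $s_k=\|z_k\one_{k<\tau}\|_2$. The sequence $r_k$ is nondecreasing, and
\begin{equation}\label{rs}
1\le r_k\le C+\frac\alpha N\sum_{l<k}s_l .
\end{equation}
By \eqref{byR}, $s_l\le Cr_l$, so $r_k\le Ce^{Ck/N}$. This bounds $\|R^*\|_2$ when $T<\infty$.

Let $T=\infty$ and $k\ge Nt_0$. We have
\[
\E[\Pi K_{k/N}\Delta U_k\mid\mathcal F_k]=-\frac1NA_{k/N}z_k,\qquad|\Delta U_k|^2\le\frac C{N^2}|z_k|^2+\frac CNe^{-2\lambda k/N}.
\]
Expand $|z_{k+1}|^2$ using Lemma \ref{Lincr}. The drift contributes at most $-2\lambda|z_k|^2/N$. By Young's inequality, for large $N$ the other terms contribute at most $\lambda|z_k|^2/N+CN^{-1}R_k^2e^{-2\lambda k/N}$. Since $\{k+1<\tau\}\subset\{k<\tau\}\in\mathcal F_k$, we obtain
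\[
s_{k+1}^2\le\Big(1-\frac\lambda N\Big)s_k^2+\frac CN\,r_k^2\,e^{-2\lambda k/N}.
\]
For $k\le\lceil Nt_0\rceil$ we already know that $s_k\le C$. Iterating from there, and using the monotonicity of $r_k$, gives $s_k\le Ce^{-\lambda k/(2N)}r_k$ for all $k$. Insert this in \eqref{rs}. The weights $N^{-1}e^{-\lambda l/(2N)}$ have a bounded sum, so Gronwall's lemma gives $\sup_kr_k\le C$, and with it the bound on $s_k$.

In both cases, $\PP(\tau<\infty)\le\PP(\Omega_N^c)+\PP(R^*>N^{1/4})\to0$.
\end{proof}

\subsection{Regularity at Infinity}

\begin{lemma}\label{Ltail}
If $T=\infty$, then for every $n$,
\[
\Big\|\one_{\tau=\infty}\sup_{k\ge n}\big(|Z^N_k-Z^N_n|+|z_k|\big)\Big\|_2\le Ce^{-\lambda n/(2N)} .
\]
\end{lemma}
\begin{proof}
On $\{\tau=\infty\}$, Lemma \ref{Lincr} gives
\[
|Z^N_k-Z^N_n|\le\Big|\sum_{n\le l<k}K_{l/N}\Delta B^N_l\Big|+\frac CN\sum_{l\ge n}\big(|z_l|+R^*e^{-\lambda l/N}\big).
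\]
Apply Doob's inequality to the first sum and Lemma \ref{Lcontain} to the second. Finally, use $|z_k|\le|z_n|+|Z^N_k-Z^N_n|$.
\end{proof}

\subsection{The Driving Processes}

Let $B^N(t)$ be the piecewise linear function with $B^N(k/N)=B^N_k$.

\begin{lemma}\label{Ldrive}
If $T<\infty$, then $(G^N,B^N)$ converges in distribution to $(G,B)$ in $C([0,T];\R^{2L})$.
\end{lemma}
\begin{proof}
The two processes are independent. The increment $\Delta B^N_l$ is bounded by $CN^{-1/2}$ and has covariance $N^{-1}(M\operatorname{diag}(u_{l/N})^2-u_{l/N}u_{l/N}^\top)$. Hence the finite-dimensional laws converge, by the classical central limit theorem for $G^N$ and Lindeberg's for $B^N$. We also have $\E|G^N_t-G^N_s|^2\le C|t-s|^2$ and $\E|B^N(t)-B^N(s)|^4\le C|t-s|^2$. Kolmogorov's criterion gives tightness.
\end{proof}

\section{Identification of the Limit}\label{S4}

In this section $T<\infty$, and $o_p(1)$ denotes a process whose supremum over $[0,T]$ tends to zero in probability. Put $Z^N(t)=Z^N_{\lfloor Nt\rfloor}$, and define $U(t)$ and $\xi^i(t)$ in the same way.

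By \eqref{odes} and \eqref{decay}, the matrix $V_t^\top J_tJ_s^{-1}V_s$ and its derivative in $s$ are continuous in $(t,s)$ and bounded by $\Lambda$. So $\mathcal K$ and $\partial_s\mathcal K$ are continuous, and
\[
(\mathcal IF)(t)=\mathcal K_{t,t}F(t)-\int_0^t\partial_s\mathcal K_{t,s}\,F(s)\,ds
\]
defines a bounded operator for the supremum norm. If $F(0)=0$ and $F$ has bounded variation, or if $F=B$, integration by parts gives $(\mathcal IF)(t)=\int_{(0,t]}\mathcal K_{t,s}\,dF(s)$.

\begin{lemma}\label{Lident}
We have
\[
Z^N(t)=G^N_t+(\mathcal IB^N)(t)+\beta\int_0^t\mathcal K_{t,s}\big(y-\Pi Z^N(s)\big)\,ds+o_p(1).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: one unit.} We drop the index $i$ and put $H_s=H(\Theta_s,u_s)$. Summing \eqref{xirec} and using \eqref{control}, we get
\begin{equation}\label{xiint}
\xi(t)=\int_0^tH_s\xi(s)\,ds+\int_{(0,t]}V_s\,dU(s)+E_1(t)+E_2(t)+E_3(t),
\end{equation}
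where, with $k=\lfloor Nt\rfloor$,
\begin{align*}
E_1(t)&=\sum_{l<k}\Big[N^{-1/2}\big(V(\theta_l)-V_{l/N}\big)u_{l/N}-\int_{l/N}^{(l+1)/N}H_s\xi_l\,ds\Big],\\
E_2(t)&=\sum_{l<k}\big(V(\theta_l)-V_{(l+1)/N}\big)\Delta U_l,\\
E_3(t)&=-\sqrt N\sum_{l<k}\epsilon_l-\int_{k/N}^tH_s\xi_k\,ds .
\end{align*}
We estimate these terms on $\{\tau=\infty\}$. First, $|E_3|\le\Lambda R^*N^{-1/2}$.

For $s\in[l/N,(l+1)/N]$, the segment from $\Theta_{l/N}$ to $\theta_l$ lies within $\Lambda N^{-1/4}$ of $\Theta_s$, by Lemma \ref{Lcouple}. With this $\Lambda$, let
\[
\omega_N(\theta_0)=\sup\big\{|\nabla^2\phi_j(\Theta_s+\eta)-\nabla^2\phi_j(\Theta_s)|:\ j\le L,\ s\le T,\ |\eta|\le\Lambda N^{-1/4}\big\}.
\]
The first term in the bracket defining $E_1$ is $N^{-1}$ times the average of $H(\cdot,u_{l/N})\xi_l$ over the segment. Therefore $|E_1|\le\Lambda R^*(\omega_N+N^{-1})$. For each $\theta_0$, continuity of $\sigma''$ gives $\omega_N\to0$. Also $\omega_N\le\Lambda$ by \eqref{basic}, so $\|\Lambda\omega_N\|_2\to0$ by dominated convergence.

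The coefficient of $\Delta U_l$ in $E_2$ is $\mathcal F_l$-measurable, and it is at most $\Lambda N^{-1/4}$ for $l<\tau$. The terms $-\frac\alpha NP_lz_l$ of $\Delta U_l$ thus contribute at most $\Lambda N^{-1/4}R^*$. The terms $\Delta B^N_l$, stopped at $\tau$, contribute a martingale whose supremum has $L^2$ norm $O(N^{-1/4})$.

The function $\zeta(t)=\int_{(0,t]}J_tJ_s^{-1}V_s\,dU(s)$ solves \eqref{xiint} without the three error terms. Gronwall's lemma gives $\sup_t|\xi-\zeta|\le\Lambda\sup_t|E_1+E_2+E_3|$. By the Cauchy--Schwarz inequality and Lemma \ref{Lcontain}, for every choice of $\Lambda$,
\begin{equation}\label{xizeta}
\E\Big[\one_{\tau=\infty}\,\Lambda\sup_{t\le T}|\xi^i(t)-\zeta^i(t)|\Big]\to0,\quad\text{uniformly in }i.
\end{equation}

\emph{Step 2: averaging.} Taylor's formula and Lemma \ref{Lcouple} give, on $\{\tau=\infty\}$,
\[
\Big|Z^N(t)-G^N_t-\frac1N\sum_i(V^i_t)^\top\xi^i(t)\Big|\le\frac{(R^*)^2}{\sqrt N}\cdot\frac1N\sum_i\Lambda(c^i_0)=o_p(1).
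\]
This bound includes the cost of replacing $\lfloor Nt\rfloor/N$ by $t$. By \eqref{xizeta} we may replace $\xi^i$ by $\zeta^i$. The average then becomes $\int_{(0,t]}\mathcal K^N_{t,s}\,dU(s)$, where $\mathcal K^N$ is defined like $\mathcal K$ with the integral taken against $\mu^N_0$. The law of large numbers in the separable Banach space $C([0,T]^2)$ shows that $\mathcal K^N\to\mathcal K$ and $\partial_s\mathcal K^N\to\partial_s\mathcal K$ uniformly, in probability. Integrating by parts and using $|U|\le R^*$, we obtain
\[
Z^N=G^N+\mathcal IU+o_p(1).
\]
Finally, the martingale $\frac\alpha N\sum_{l<k\wedge\tau}(P_l-\Pi/M)z_l$ has a supremum of $L^2$ norm $O(N^{-1/2})$. Hence
\[
U(t)=B^N(t)+\beta\int_0^t\big(y-\Pi Z^N(s)\big)\,ds+o_p(1),
\]
and applying $\mathcal I$ proves the lemma.
\end{proof}

\section{Proof of Convergence}\label{S5}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $X^N=h^N-\sqrt N\,m$. By \eqref{decay}, $|X^N_t-Z^N(t)|\le CN^{-1/2}$.

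\emph{Bounded intervals.} For bounded measurable $F$ on $[0,T]$, the Volterra equation
\[
Z_t=F_t+\beta\int_0^t\mathcal K_{t,s}(y-\Pi Z_s)\,ds
\]
has a unique bounded solution $\Psi(F)$. The map $\Psi$ is affine, is Lipschitz for the supremum norm by Gronwall's lemma, and preserves continuity. So $Z=\Psi(G+\mathcal IB)$ is the unique solution of \eqref{limit}, and it is continuous and Gaussian. Lemma \ref{Lident} gives $X^N=\Psi(G^N+\mathcal IB^N)+o_p(1)$. Lemma \ref{Ldrive} and the continuous mapping theorem then give $X^N\Rightarrow Z$ uniformly on $[0,T]$.

\emph{The half-line.} Assume \eqref{PD}, and let
\[
O_r(X)=\sup_{t\ge r}\big(|X_t-X_r|+|\Pi X_t-y|\big).
\]
By Lemmas \ref{Lcontain} and \ref{Ltail},
\begin{equation}\label{osc}
\limsup_{N\to\infty}\PP\big(O_r(X^N)>\varepsilon\big)\le C\varepsilon^{-2}e^{-\lambda r}.
\end{equation}
Apply the portmanteau theorem on $[r,r']$ and let $r'\to\infty$. This gives the same bound for $\PP(O_r(Z)>\varepsilon)$. In particular, $Z_\infty$ exists almost surely and $\Pi Z_\infty=y$.

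For fixed $r$, take couplings under which $\sup_{t\le r}|X^N_t-Z_t|\to0$ in probability. Extend them to the whole paths by regular conditional distributions. Then
\[
\sup_{t\ge0}|X^N_t-Z_t|\le\sup_{t\le r}|X^N_t-Z_t|+O_r(X^N)+O_r(Z).
\]
Letting $r=r_N\to\infty$ slowly enough proves that $X^N\Rightarrow Z$ uniformly on $[0,\infty)$.

\emph{The empirical measures.} The argument is the same for both horizons. On $\{\tau=\infty\}$, Lemma \ref{Lcouple} and \eqref{decay} show that $\mu^N_t$ is within $N^{-1/4}\cdot N^{-1}\sum_i\Lambda(c^i_0)$ of the image of $\mu^N_0$ under $\Theta_t$, in the distance $d_{BL}$. The functions $f\circ\Theta_t$, with $t\in I$ and $f$ bounded by one and $1$-Lipschitz, are uniformly bounded and equicontinuous, because $|J_t|\le\Lambda$. Weak convergence of measures is uniform over such families, and $\mu^N_0\to\mu_0$ weakly almost surely \cite[Sections 11.3 and 11.4]{Dudley}. This proves the first half of \eqref{conv}.
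\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $T=\infty$. By \eqref{decay}, $m_\infty$ and $A_\infty$ exist, $\Pi m_\infty=0$, and $|A_t-A_\infty|\le Ce^{-\lambda t}$. The claims about $Z_\infty$ were proved above.

(i) On $\{\tau=\infty\}$, Lemma \ref{Lcouple} shows that $\sum_k|a_k|<\infty$ and that each $c^i_k$ is bounded in $k$. By \eqref{control}, the parameters converge. Lemma \ref{Lcontain} gives
\[
\E\sum_ke^{\lambda k/(2N)}|z_k|^2\one_{k<\tau}<\infty .
\]
Hence $\Pi g^N_k-y=\sqrt N\,\Pi m_{k/N}+z_k=O(e^{-\lambda k/(4N)})$ as $k\to\infty$, almost surely on $\{\tau=\infty\}$. The limit law of $g^N_\infty$ follows from \eqref{conv} on $[0,\infty)$.

(ii) We use Levinson's theorem in the following form \cite[Chapter 1]{Eastham}. Suppose that a constant matrix $A_\infty$ has a basis of eigenvectors $v_j$ with eigenvalues $\lambda_j$, and that $\int_0^\infty|A_t-A_\infty|\,dt<\infty$. Then $\dot v=-A_tv$ has a fundamental system of solutions $e^{-\lambda_jt}(v_j+o(1))$.

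Our $A_\infty$ is symmetric and positive definite, and $\Pi m_t$ is a nonzero solution. Let $\lambda_*$ be the smallest eigenvalue that occurs in its expansion. Then $e^{\lambda_*t}\Pi m_t$ tends to an eigenvector $v_*\ne0$. Now write
\[
\Pi h^N_t-y=\sqrt N\,\Pi m_t+(\Pi X^N_t-y).
\]
Uniformly in $t\ge t_N/2$, the first term equals $e^{-\lambda_*(t-t_N)}(v_*+o(1))$, and the second tends to zero in probability by \eqref{osc}. Uniformly in $t\le t_N/2$, the norm of the first term tends to infinity because $|\Pi m_t|$ is nonincreasing, while the second is bounded in probability. Both limits in (ii) follow.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{S6}

Test inputs do not affect the flow, so from now on $L=M$. For $v\in\R^M$, put $\psi_v(w)=\sum_jv_j\sigma(w\cdot x_j)$. The flow is
\[
\dot c_t=\psi_{u_t}(w_t),\qquad\dot w_t=c_t\nabla\psi_{u_t}(w_t),\qquad u_t=-\beta m_t .
\]
Keeping only the derivative in $c$ in the definition of $A_t$, we get
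\begin{equation}\label{Alower}
v^\top A_tv\ge\beta\int\psi_v(w_t)^2\,d\mu_0 .
\end{equation}
So we must prevent the units from collecting where some $\psi_v$ is small.

Fix a probability measure $\nu\le C\mu_0$ with a bounded density and a finite second moment. In case (c), take $\nu=\mu_0$. In cases (a) and (b), truncate the density of the absolutely continuous part of $\mu_0$, restrict it to a large ball, and normalize. Constants in this section do not depend on any time horizon.

\subsection{Length of the Trajectories}

Let $D_t=\int_0^t\|\dot\Theta_s\|_{L^2(\mu_0)}\,ds$. The time-weighted dissipation bound below is familiar from convex gradient flows. Here it follows from the linearity of the network in $c$ and the vanishing of the labels.

\begin{lemma}\label{Llength}
Under Assumption \ref{A1} alone, $\la c^2,\mu_t\ra$ and $|m_t|$ are nonincreasing, $m_t\to0$, and $D_t^2=o(\log t)$ as $t\to\infty$.
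\end{lemma}
\begin{proof}
We compute
\[
\frac d{dt}\la c^2,\mu_t\ra=2u_t\cdot m_t=-2\beta|m_t|^2,\qquad
\|\dot\Theta_t\|_{L^2(\mu_0)}^2=u_t^\top K_tu_t=-\frac\beta2\frac d{dt}|m_t|^2 .
\]
This gives both monotonicity claims and $\int_0^\infty|m_t|^2dt\le\la c^2,\mu_0\ra/(2\beta)$, so $m_t\to0$. Integrating by parts and dropping a nonpositive boundary term,
\[
\int_0^\infty s\,\|\dot\Theta_s\|^2_{L^2(\mu_0)}\,ds\le\frac\beta2\int_0^\infty|m_s|^2\,ds<\infty .
\]
For $0<r<t$, the Cauchy--Schwarz inequality gives
\[
D_t\le D_r+\Big(\log\frac tr\Big)^{1/2}\Big(\int_r^\infty s\,\|\dot\Theta_s\|^2_{L^2(\mu_0)}\,ds\Big)^{1/2}.
\]
Divide by $\sqrt{\log t}$, let $t\to\infty$, and then let $r\to\infty$.
\end{proof}

\subsection{Contraction of Volume}

\begin{lemma}\label{Lvolume}
In each of the cases (a)--(c),
\[
\int|\Theta_t|^2\,d\nu\le C(1+D_t^2),\qquad-\int\log\det J_t\,d\nu\le C(1+D_t^2).
\]
\end{lemma}
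\begin{proof}
Let $\ell_t=\int_0^t|\dot\Theta_s|\,ds$. Minkowski's inequality and $\nu\le C\mu_0$ give $\int\ell_t^2\,d\nu\le CD_t^2$, which proves the first bound. By Liouville's formula,
\begin{equation}\label{liouville}
\frac d{dt}\log\det J_t=\operatorname{tr}H(\Theta_t,u_t)=\sum_j(u_t)_j\,|x_j|^2\,c_t\,\sigma''(w_t\cdot x_j).
\end{equation}
In particular, $\log\det J_t$ is $\nu$-integrable. Recall that $\dot w_t=\sum_j(u_t)_j\,c_t\,\sigma'(w_t\cdot x_j)\,x_j$.

In case (a), $\sigma''(z)=-2\kappa^2z\sigma'(z)$. If $\varrho$ is the common norm of the inputs, then \eqref{liouville} equals $-2\kappa^2\varrho^2\,w_t\cdot\dot w_t$. Thus
\[
-\log\det J_t=\kappa^2\varrho^2\big(|w_t|^2-|w_0|^2\big),
\]
and the second bound follows from the first.

In case (b), linear independence gives $\sum_j|(u_t)_j\,c_t\,\sigma'(w_t\cdot x_j)|\le C|\dot w_t|$. So \eqref{liouville} is at most $C(1+|w_t|)|\dot w_t|$ in absolute value, and $|\log\det J_t|\le C(1+|w_0|+\ell_t)\ell_t$. Integrate this against $\nu$.

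In case (c), $\sigma''=-\kappa^2\sigma$ and $\nu=\mu_0$. Integrating \eqref{liouville} gives
\[
\frac d{dt}\int\log\det J_t\,d\mu_0=\beta\kappa^2\sum_j|x_j|^2(m_t)_j^2\ge0 .\qedhere
\]
\end{proof}

\subsection{Small Values of the Features}

We use the sublevel set estimate of van der Corput type \cite[Section 2]{CCW}. If $l\ge1$ and $F$ is smooth with $|F^{(l)}|\ge\eta>0$ on an interval, then the subset of that interval where $|F|\le\delta$ has length at most $C_l(\delta/\eta)^{1/l}$.

\begin{lemma}\label{Lsmall}
In each of the cases (a)--(c), there are $\gamma,b>0$ such that
\[
\sup_{|v|=1}\int_{\R^{1+d}}|\psi_v(w)|^{-\gamma}e^{-b|\theta|^2}\,d\theta<\infty .
\]
\end{lemma}
\begin{proof}
It suffices to find $\gamma>0$ such that, for $|v|=1$, $r\ge1$ and $0<\delta\le1$,
\begin{equation}\label{sublevel}
\operatorname{Leb}\{w:\ |w|\le r,\ |\psi_v(w)|\le\delta\}\le e^{Cr^2}\delta^{2\gamma}.
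\end{equation}
Indeed, \eqref{sublevel} gives $\int_{|w|\le r}|\psi_v|^{-\gamma}dw\le e^{C'r^2}$, and for $b>C'$ we can sum over shells of unit width. By Fubini's theorem, it is enough to prove the corresponding bound on every chord of the ball parallel to a suitable unit vector $e$.

\emph{Case (b).} Choose $j$ with $|v_j|\ge M^{-1/2}$. Let $e$ be a unit vector, depending only on $j$, that is orthogonal to all inputs except $x_j$ and has $e\cdot x_j\neq0$. Then $\partial_e\psi_v=v_j(e\cdot x_j)\sigma'(w\cdot x_j)$. The hypothesis $|(\log\sigma')'(z)|\le C(1+|z|)$ gives $\sigma'(z)\ge e^{-C(1+z^2)}$. So $\psi_v$ is monotone on each chord, with slope at least $e^{-Cr^2}$ in absolute value. This gives \eqref{sublevel} with $\gamma=1/2$.

\emph{Cases (a) and (c).} The vectors $x_j$ and $x_j\pm x_l$, $j\ne l$, are nonzero. We can therefore choose $e$ so that the numbers $\kappa_j=\kappa\,e\cdot x_j$ are nonzero and have distinct squares. Let $n=M(M-1)/2$ and $0<\varepsilon\le1$. We claim that on each chord, outside a set of length at most $2n\varepsilon$,
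\begin{equation}\label{jet}
\max_{1\le l\le2M}|\partial_e^l\psi_v|\ge\eta:=\varepsilon^ne^{-Cr^2}.
\end{equation}

In case (c), write each sine as a combination of two complex exponentials. Then $(\partial_e^l\psi_v)_{l=1}^{2M}$ is the image of a vector of norm $|b_1|/\sqrt2$ under the $2M\times2M$ matrix with entries $(\pm\mathrm i\kappa_j)^l$. This is a Vandermonde matrix with distinct nonzero nodes. It is invertible, so \eqref{jet} holds everywhere.

In case (a), parametrize the chord as $w+se$ with $w\perp e$. Then
\[
\partial_e\psi_v=\frac{2b_1}{\sqrt\pi}\sum_j\kappa_jv_jF_j(s),\qquad F_j(s)=\exp\big(-(\kappa\,w\cdot x_j+\kappa_js)^2\big).
\]
We have $F_j^{(l)}=p_{lj}F_j$, where $p_{lj}$ is a polynomial in $(s,w)$ of total degree $l$ whose $s^l$ coefficient is $(-2\kappa_j^2)^l$. Hence $\mathcal P=\det(p_{lj})_{0\le l<M,\,1\le j\le M}$ has degree $n$ in $s$. Its leading coefficient is the Vandermonde determinant of the numbers $-2\kappa_j^2$, which is nonzero and independent of $w$. Factoring $\mathcal P$ over $\mathbb C$ shows that $|\mathcal P|\ge\varepsilon^n/C$ unless $s$ is within $\varepsilon$ of the real part of one of its $n$ roots. On the chord, Cramer's rule gives
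\[
|\mathcal P|\,\max_j|v_jF_j|\le Cr^n\max_{1\le l\le M}|\partial_e^l\psi_v| .
\]
Since $F_j\ge e^{-Cr^2}$ there, \eqref{jet} follows.

In both cases, the derivatives of $\psi_v$ up to order $2M+1$ are bounded uniformly in $v$. Cut the chord into at most $Cr/\eta$ intervals on which every derivative in \eqref{jet} varies by at most $\eta/2$. If such an interval contains a point where \eqref{jet} holds, one of these derivatives is at least $\eta/2$ in absolute value on the whole interval. The part of that interval where $|\psi_v|\le\delta$ then has length at most $C\delta^{1/(2M)}/\eta$. On the whole chord, the set $\{|\psi_v|\le\delta\}$ therefore has length at most
\[
2n\varepsilon+e^{Cr^2}\varepsilon^{-2n}\delta^{1/(2M)}.
\]
Taking $\varepsilon=\delta^{2\gamma}$ with $2\gamma=1/(2M(2n+1))$ proves \eqref{sublevel}.
\end{proof}

\subsection{Combining the Estimates}

\begin{proof}[Proof of Theorem \ref{T3}]
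Let $|v|=1$ and $q(\theta)=|\psi_v(w)|^{-\gamma}e^{-b|\theta|^2}$. The measure $\nu$ has a bounded density and $\Theta_t$ is a diffeomorphism. A change of variables and Lemma \ref{Lsmall} therefore give
\[
\int q(\Theta_t)\det J_t\,d\nu\le C\int q(\theta)\,d\theta\le C,
\]
uniformly in $t$ and $v$. Since $\psi_v$ is bounded, the logarithm of the integrand on the left is bounded below by a $\nu$-integrable function. Jensen's inequality and Lemma \ref{Lvolume} yield
\[
\gamma\int\log\frac1{|\psi_v(w_t)|}\,d\nu\le C+b\int|\Theta_t|^2\,d\nu-\int\log\det J_t\,d\nu\le C(1+D_t^2).
\]
Now use \eqref{Alower}, the bound $\nu\le C\mu_0$, and Jensen's inequality once more. We obtain
\begin{equation}\label{key}
\lambda_{\min}(A_t)\ge\exp\big(-C(1+D_t^2)\big),\qquad t\ge0 .
\end{equation}

By Lemma \ref{Llength}, $D_t^2=o(\log t)$. Whatever the value of $C$, it follows that $\lambda_{\min}(A_t)\ge t^{-1/2}$ for large $t$. Since $\dot m_t=-A_tm_t$, we get $|m_t|\le Ce^{-2\sqrt t}$. The matrices $K_t$ are bounded, because $\la c^2,\mu_t\ra$ is nonincreasing. Hence $\|\dot\Theta_t\|_{L^2(\mu_0)}\le C|m_t|$ is integrable, and $\sup_tD_t<\infty$. Returning to \eqref{key}, we conclude that $\inf_t\lambda_{\min}(A_t)>0$.
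\end{proof}

\section{Proof of Proposition \ref{P4} and Two Counterexamples}\label{S7}

Openness follows from the usual trapping argument for a positive definite kernel, as in \cite{Du,COB}. Density uses the classical observation that sigmoids with large weights act as threshold units \cite{Cybenko}.

\begin{proof}[Proof of Proposition \ref{P4}]
Tildes mark the objects attached to a second law $\tilde\mu_0$ on $[-b,b]\times\R^d$.

\emph{Openness.} On bounded time intervals, \eqref{stab} gives
\[
|\tilde m_t-m_t|\le\Big|\int\phi(\Theta_t)\,d(\tilde\mu_0-\mu_0)\Big|+C\int_0^t|\tilde m_s-m_s|\,ds .
\]
The first term is bounded and tends to zero for each $t$ as $\tilde\mu_0\to\mu_0$ weakly. By Gronwall's lemma and \eqref{stab}, $(u_t,S_t,A_t)$ depends continuously on the initial law for each fixed $t$.

Suppose $A_t\succeq\lambda I$ for $t\ge t_0$, so that $S_\infty<\infty$. By \eqref{basic}, there is $C_1$ such that $|\frac d{dt}\tilde A_t|\le C_1|\tilde u_t|$ for every $\tilde\mu_0$, as long as $\tilde S_t\le S_\infty+2$. Choose $\delta>0$ with $2\delta/\lambda<\min\{1,\lambda/(4C_1)\}$, and $t_1\ge t_0$ with $|u_{t_1}|<\delta$. For $\tilde\mu_0$ near $\mu_0$,
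\[
|\tilde u_{t_1}|<\delta,\qquad\tilde S_{t_1}<S_\infty+1,\qquad\tilde A_{t_1}\succeq\tfrac34\lambda I .
\]
If $\tilde A\succeq\frac12\lambda I$ on $[t_1,t]$, then $\tilde S_t-\tilde S_{t_1}\le2\delta/\lambda$, and so $|\tilde A_t-\tilde A_{t_1}|<\lambda/4$. Thus $\lambda_{\min}(\tilde A_t)$ never reaches $\lambda/2$ after time $t_1$.

\emph{Density.} Since $\sigma$ has limits and $\sigma''$ is bounded, $\sigma'(z)\to0$ as $|z|\to\infty$. The hyperplanes $x_j^\perp$ are distinct. For each $j$ we can therefore choose two points $w_{j,\pm}$, lying on none of them, that are separated by $x_j^\perp$ and by no other. The two vectors $\lim_{r\to\infty}(\sigma(r\,w_{j,\pm}\cdot x_l))_{l\le M}$ differ in coordinate $j$ only. So the $2M$ limit vectors span $\R^M$. Given $\mu_0$ and $\varepsilon\in(0,1)$, let
\[
\tilde\mu_0=(1-\varepsilon)\mu_0+\frac\varepsilon{2M}\sum_{j,\pm}\delta_{(0,\,r w_{j,\pm})} .
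\]
For large $r$, \eqref{Alower} gives $\tilde A_t\succeq(\varepsilon/C)I$ as long as the $w$-component of every added atom has moved by at most one. Up to that time $\tilde S_t\le C/\varepsilon$, and the added atoms have $|c|\le C/\varepsilon$. Their $w$-components have thus moved by at most $C\varepsilon^{-2}\sup_{|z|\ge r/C}|\sigma'(z)|$, which is less than $1/2$ for large $r$. Hence the bound on $\tilde A_t$ holds for all $t$. Letting $\varepsilon\to0$ proves density.
\end{proof}

In both examples below, $d=M=1$ and $x_1=1$.

\begin{example}[A positive initial kernel is not enough]\label{Ex1}
Let $\sigma=1-\cos$ and $y_1=-1$, and let $\mu_0$ be uniform on $[2,3]\times[0,1]$. Then $A_0>0$. Let $N\ge9\alpha$, and suppose that at step $k$ all units lie in
\[
\mathcal R=\{0\le w\le1,\ 1+w\le c\le3\},
\]
as they do initially. Then $0\le g^N_k\le2\sqrt N$, so $\varepsilon_k=\alpha N^{-3/2}(1+g^N_k)\in(0,1/3]$. The update is
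\[
(c,w)\mapsto\big(c-\varepsilon_k(1-\cos w),\ w-\varepsilon_kc\sin w\big).
\]
Neither coordinate increases, and $w$ stays nonnegative. Also $c-w$ does not decrease, because $\sin w\ge1-\cos w$ on $[0,1]$. So the units remain in $\mathcal R$ forever, and the loss is at least $1/2$ at every step.
\end{example}

\begin{example}[The exponent in case (b) is sharp]\label{Ex2}
Let $\varepsilon>0$ and $\sigma(z)=\int_{-\infty}^ze^{-|s|^{2+\varepsilon}}ds$. Then $|\sigma''(z)|=(2+\varepsilon)|z|^{1+\varepsilon}\sigma'(z)$. For $z<0$ we have $\sigma(z)/\sigma'(z)\le|z|^{-1-\varepsilon}$, so $F(w)=\int_{-\infty}^w\sigma/\sigma'$ is finite. The quantity $c^2-2F(w)$ is constant along \eqref{flow}.

Let $\mu_0$ be uniform on a box where $c>0$ and $c^2-2F(w)\ge1$. Then $1\le c_t\le c_0$ for all $t$. Lemma \ref{Llength} gives $\la\sigma(w),\mu_t\ra\le m_t\to0$, so $w_t\to-\infty$ in $\mu_0$-probability. Therefore $A_t=\alpha\la\sigma(w)^2+c^2\sigma'(w)^2,\mu_t\ra\to0$, and \eqref{PD} fails.
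\end{example}

\end{document}
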